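\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The detection limit of randomness tests based on a dithered histogram of the power spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Discrete Fourier Transform Test of NIST SP800-22 and the variance test of Iwasaki and Umeno both treat the power spectrum as an unordered list. We derive the largest asymptotic power of all tests that use this list after it is rounded, with a smooth random dither, to a step $\delta\to0$ with $\delta\ge n^{-1/100}$. Here $n$ is the sequence length. The alternatives are independent bits whose bias has a bounded power spectrum, has energy $O(n^{3/5})$, and shifts the variance statistic by a bounded amount. No such test detects $o(\sqrt n)$ bits overwritten with a fixed pattern. The one-sided variance test attains the limit when the spectral lines of the bias are uniformly weak. For the pattern used by Iwasaki and Umeno, with a period dividing $n$, the period that this test detects at level $0.01$ and power $1/2$ can be extended by only about $15\%$ with one sequence and $0.2\%$ with 1000 sequences. An example shows that the limit fails for $\delta=n^{-3}$.
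\end{abstract}

\section{Introduction}

A randomness test decides whether a binary sequence can be regarded as independent tosses of a fair coin. Two things should be known about such a test. One is its reference distribution, which controls the Type 1 error. The other is its detection power, which is the subject of this paper.

Let $\omega=e^{2\pi\mathrm{i}/n}$ and $m=\lfloor(n-1)/2\rfloor$. For $y\in\mathbb{R}^n$, put
\[
S_j(y):=\sum_{k=0}^{n-1}y_k\omega^{jk},\qquad z_j(y):=\frac{S_j(y)}{\sqrt n},\qquad I_j(y):=|z_j(y)|^2 .
\]
We call $(I_j)$ the power spectrum. The Discrete Fourier Transform Test (DFTT) in NIST SP800-22 \cite{NIST} looks for periodicity in $X=(x_0,\dots,x_{n-1})\in\{\pm1\}^n$ by counting the values $I_j(X)$ below $\log20$. The variance of this count was fitted numerically by Kim et al.\ \cite{Kim} and by Pareschi et al.\ \cite{Pareschi}. Iwasaki later derived it under an assumption on the joint distribution of the spectrum \cite{Iwasaki}.

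Iwasaki and Umeno \cite{IU} changed the statistic instead. Their test, which we call the variance test, has the following steps:
\begin{enumerate}
\item Compute $I_0(X),\dots,I_m(X)$.
\item Compute
\[
\tilde V_n(X):=\frac1{\sqrt{2n}}\sum_{j=0}^{m}I_j(X)^2-\sqrt{\frac n2}.
\]
\item Convert $\tilde V_n(X)$ to a two-sided normal p-value.
\end{enumerate}
They showed that $\tilde V_n$ is asymptotically standard normal for fair bits. To evaluate the power, they overwrote pseudorandom sequences by
\begin{equation}\label{comb}
x_k=-1\quad(k\equiv0\bmod 2T),\qquad x_k=1\quad(k\equiv T\bmod 2T).
\end{equation}
In their experiment, the variance test found this pattern at larger $T$ than DFTT did. This raises two questions:
\begin{itemize}
\item How large can $T$ be before the variance test fails?
\item Both tests ignore which frequency a value belongs to. So do tests based on higher moments, entropy, quantiles, the largest values, or any combination of these. How much better can such a test be?
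\end{itemize}

Several earlier results are related to these questions. Freedman and Lane \cite{FL} found the limit of the empirical distribution of Fourier coefficients, and Fa\"y and Soulier \cite{FS} proved central limit theorems for sums of functions of the periodogram of an i.i.d.\ sequence. Cai et al.\ \cite{CEL} found the detection boundary for sparse sinusoids in Gaussian noise. Schmidtke and Vetter \cite{SV} analyzed a test of periodicity for binary data. For uniform spacings, Sethuraman and Rao \cite{SR} showed that the sum of squares is the most efficient symmetric sum against smooth local alternatives.

The closest works concern all permutation-invariant tests of independent observations. Lockhart \cite{Lockhart}, following \v{C}ibisov, averaged the likelihood ratio over permutations and showed that such tests are powerless against contiguous alternatives. Han and Niles-Weed \cite{HN} bounded the distance between a randomly permuted sample and an i.i.d.\ sample. We use both ideas. These results do not apply directly to the spectrum of a binary sequence, whose values are dependent and discrete.

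In this paper we answer the two questions for tests that see the unordered spectrum after dithered rounding to a step $\delta\in[n^{-1/100},1]$. Let the bits be independent with a mean vector $s$ satisfying condition (A) of Section 2.1, and put
\begin{equation}\label{ar}
a_r:=\lim_{n\to\infty}\frac1{r!\sqrt m}\sum_{j=1}^mI_j(s)^r,\qquad d:=\Big(\sum_{r\ge2}a_r^2\Big)^{1/2}.
\end{equation}
For a fixed number $M$ of sequences and a level $\alpha\in(0,1)$, put
\[
\beta(x):=\Phi\big(\sqrt M\,x+\Phi^{-1}(\alpha)\big),
\]
where $\Phi$ is the standard normal distribution function. We prove that no test in this class has asymptotic power above $\beta(d)$, and that $\beta(d)$ is attained if $\delta\to0$. The one-sided variance test has asymptotic power $\beta(a_2)$. Thus the terms $a_3,a_4,\dots$ measure exactly the room for improvement. The main step is an approximation in total variation of the whole histogram of the spectrum, including its extreme bins. Some restriction on the precision is necessary, because the bound is false for $\delta=n^{-3}$.

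Section 2 derives the distribution of the histogram. Section 3 proves the bound and gives a test that attains it. Section 4 compares the variance test with the bound and gives the counterexample at high precision. Section 5 concludes.

\section{Histogram of power spectrum}

\subsection{Tests and alternatives}

Fix a $C^\infty$ probability density on $\mathbb{R}$ that vanishes outside $[0,1]$. Let $\xi,\xi_1,\dots,\xi_m$ be independent variables with this density, independent of $X$. The rounded spectrum is $(\delta Y_j)$, where
\[
Y_j:=\lfloor I_j(X)/\delta+\xi_j\rfloor\qquad(1\le j\le m).
\]
The rounding error is at most $\delta$. A \emph{symmetric test of precision $\delta$} is any test, possibly randomized, that depends on each of $M$ independent sequences only through the unordered list $Y_1,\dots,Y_m$. It may be designed for the alternative, and its running time is not restricted. The list is equivalent to the cumulative histogram
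\[
H=(H_b)_{b\ge1},\qquad H_b:=\#\{j:Y_j\ge b\}.
\]
Except in Section 4.3, we assume $n^{-1/100}\le\delta\le1$.

For $s\in[-1,1]^n$, let $\PP_s$ be the distribution of independent bits with $\E x_k=s_k$. The null hypothesis is $s=0$, and an overwritten bit has $s_k=\pm1$. Put
\[
\lambda_j:=I_j(s),\qquad \kappa:=\frac1n\sum_ks_k^2 .
\]
We let $n\to\infty$ along any infinite set of integers and impose the following condition on $s=s^{(n)}$.
\begin{itemize}
\item[(A)] $\max_{0\le j<n}\lambda_j=O(1)$, $\sum_ks_k^2=O(n^{3/5})$, and the limits $a_r$ in (\ref{ar}) exist and are finite for all $r\ge2$.
\end{itemize}
Given the first part, the last part holds along a subsequence whenever $\sum_j\lambda_j^2=O(\sqrt n)$. If $\limsup\max_j\lambda_j\le\lambda$, then $a_r\le2\lambda^{r-2}a_2/r!$. Hence
\begin{equation}\label{rho}
a_2^2\le d^2\le\rho(\lambda)a_2^2,\qquad
\rho(\lambda):=\sum_{r\ge2}\frac{4\lambda^{2r-4}}{(r!)^2}=1+\frac{\lambda^2}9+\frac{\lambda^4}{144}+\cdots.
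\end{equation}

\subsection{Basic estimates}

Sums over $j$ run from $1$ to $m$, and $n$ is large. We write $U\prec u$, or $U=O_\prec(u)$, if
\[
\|U\|_q:=(\E|U|^q)^{1/q}\le C_{q,\eta}\,n^\eta u\qquad\text{for all }q\ge1,\ \eta>0,
\]
uniformly in $\delta$, in all indices and in the level $t$ used below. Such estimates can be multiplied and added, by the inequalities of H\"older and Minkowski.

We identify $\mathbb{C}$ with $\mathbb{R}^2$ and write $z\cdot w$ for the inner product. The variables $g,g_1,g_2,\dots$ are independent standard complex Gaussians, so $|g|^2$ has density $e^{-u}$. The variables $\gamma_0,\gamma_1,\dots$ are independent standard real Gaussians. Orthogonality of characters gives
\begin{equation}\label{orth}
\sum_k\Big(\frac1{\sqrt n}\sum_j\zeta_j\cdot\omega^{jk}\Big)^2=\frac12\sum_j|\zeta_j|^2\qquad(\zeta_j\in\mathbb{C}).
\end{equation}

We will replace the bits by Gaussians one at a time, so we need estimates for the intermediate vectors. Call a random vector $y=\mu+\varepsilon$ with mean $\mu$ \emph{$K$-admissible} if the following hold:
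\begin{itemize}
\item $\max_{0\le j<n}|z_j(\mu)|\le K$, $\max_k|\mu_k|\le K\log n$ and $\sum_k\mu_k^2\le Kn^{3/5}$.
\item The $\varepsilon_k$ are independent, $|\varepsilon_k|\le\log n$, and $\E e^{u\varepsilon_k}\le e^{u^2/2}$ for all real $u$.
\item $\sum_k|1-\E\varepsilon_k^2|\le Kn^{3/5}$ and $\sum_k|\E\varepsilon_k^3|\le Kn^{4/5}$.
\end{itemize}
For each constant $K$, our estimates are uniform over these vectors, and we usually omit $K$.

Under (A), $X$ is admissible. This follows from Hoeffding's lemma, $\E\varepsilon_k^2=1-s_k^2$, $|\E\varepsilon_k^3|\le2|s_k|$ and the Cauchy--Schwarz inequality. A vector remains admissible if $\varepsilon_k$ is replaced for all $k$ by $\gamma_k\one\{|\gamma_k|\le\log n\}$, or by $\sqrt{1-\kappa}$ times this variable. The truncation changes the vector with probability $O(n^{-10})$. We use Gaussian vectors only inside bounded functions, where this error is negligible.

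First, we bound the number of large values. Let $y$ be admissible, let $Q\subset\{1,\dots,m\}$ have a fixed size $q$, and put $Z=(z_j(\varepsilon))_{j\in Q}$. By (\ref{orth}), $\E e^{\zeta\cdot Z}\le e^{|\zeta|^2/4}$. Averaging over a Gaussian $\zeta$ gives $\E e^{\sigma|Z|^2}\le(1-\sigma)^{-q}$ for $0<\sigma<1$. Since the $z_j(\mu)$ are bounded,
\begin{equation}\label{expmom}
\E\exp\Big(\sigma\sum_{j\in Q}I_j(y)\Big)\le C_{q,\sigma}\qquad(0<\sigma<1).
\end{equation}
For $-2\le t\le\log n$, the probability that $I_j\ge t$ for all $j\in Q$ is therefore $\prec e^{-qt}$. Put $N(t):=\#\{1\le j\le m:I_j(y)\ge t\}$. Expanding $N(t)^q$ and using $ne^{-t}\ge1$, we get the second of the estimates
\begin{equation}\label{tail}
\PP(I_j\ge t)\prec e^{-t},\qquad N(t)\prec ne^{-t},\qquad\max_{0\le j<n}I_j\prec1 .
\end{equation}
The third holds because each moment of $I_j$ is bounded, also for $j=0$ and $j=n/2$. The first holds as well for $|\nu+g|^2$ with bounded $\nu$. By (\ref{expmom}), $\max_{1\le j\le m}I_j\le\log^2n$ with probability tending to $1$. For bits, Parseval's identity and (\ref{tail}) give
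\begin{equation}\label{parseval}
\sum_j\big(I_j(X)-1\big)\prec1 .
\end{equation}

Next, we apply Lindeberg's method (see \cite{Chatterjee}). Let $G\in C^4(\mathbb{R}^n)$, and let $y,y'$ be $K$-admissible with the same mean. Write $\partial_k=\partial/\partial y_k$. Let $D_l$ be the supremum of $\E|\partial_k^lG(w)|$ over $k$ and all $(2K+1)$-admissible $w$.

Replace the coordinates of $y$ by those of an independent copy of $y'$ in turn. At step $k$, let $\phi(u)$ be the expectation of $G$ when coordinate $k$ is fixed at $\mu_k+u$. For $|u|\le\log n$ the resulting vector is $(2K+1)$-admissible, so $|\phi^{(l)}(u)|\le D_l$. The fourth moments of $\varepsilon_k$ and $\varepsilon_k'$ are bounded, and Taylor's formula gives
\[
|\E\phi(\varepsilon_k)-\E\phi(\varepsilon_k')|\le|\E\varepsilon_k^2-\E\varepsilon_k'^2|D_2+\big(|\E\varepsilon_k^3|+|\E\varepsilon_k'^3|\big)D_3+CD_4 .
\]
Summing over $k$, we obtain
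\begin{equation}\label{swap}
|\E G(y)-\E G(y')|\le C\big(n^{3/5}D_2+n^{4/5}D_3+nD_4\big).
\end{equation}

\subsection{Sums over frequencies}

High bins contain few values, so our estimates must improve with the level $t$. Let $0\le t\le\log n$. Let $F_1,\dots,F_m:\mathbb{C}\to\mathbb{R}$ be smooth functions whose partial derivatives of orders $0,\dots,4$ are bounded by $A\one\{|z|^2\ge t-1\}$. For admissible $y$, we estimate
\[
U:=\sum_jF_j(z_j(y)).
\]

We begin with the mean. Put $\nu_j=z_j(\mu)$. For the single term $G=F_j(z_j(\cdot))$, (\ref{tail}) gives $D_l\prec An^{-l/2}e^{-t}$. By (\ref{swap}) and then Taylor's formula in $\nu_j$,
\begin{align*}
\E F_j(z_j(y))&=\E F_j(\nu_j+g)+O_\prec(An^{-2/5}e^{-t})\\
&=\E F_j(g)+\nu_j\cdot\E\nabla F_j(g)+O_\prec\big(A(n^{-2/5}+|\nu_j|^2)e^{-t}\big).
\end{align*}
Since $\sum_j|\nu_j|^2\le Kn^{3/5}$, the errors add up to $O_\prec(An^{3/5}e^{-t})$.

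For the fluctuation we use the inequality of Boucheron et al.\ \cite[Theorem 2]{BBLM}. If $U$ is a function of independent variables and $U^{(k)}$ is obtained by resampling the $k$-th one, then
\[
\|U-\E U\|_q\le C\sqrt q\,\Big\|\Big(\sum_k(U-U^{(k)})^2\Big)^{1/2}\Big\|_q\qquad(q\ge2).
\]
Resampling moves each $z_j$ by at most $2n^{-1/2}\log n$, so only frequencies with $I_j\ge t-2$ contribute to the difference. Hence
\[
|U-U^{(k)}|\le2|\partial_kU|\log n+CAn^{-1}N(t-2)\log^2n .
\]
By (\ref{orth}), $\sum_k(\partial_kU)^2=\frac12\sum_j|\nabla F_j(z_j)|^2\le A^2N(t-1)$. As $N(t-2)\le n$, it follows that $\sum_k(U-U^{(k)})^2\le CA^2N(t-2)\log^4n$. Together with (\ref{tail}) and the estimate of the mean, this proves
\begin{equation}\label{sum}
U=\sum_j\big\{\E F_j(g)+\nu_j\cdot\E\nabla F_j(g)\big\}+O_\prec\Big(A\sqrt{ne^{-t}}+An^{3/5}e^{-t}\Big).
\end{equation}

Gaussian vectors do not satisfy (\ref{parseval}). We therefore remove from each sum its component along the total energy. Let $F(z)=f(|z|^2)$ be smooth, with partial derivatives of orders $0,\dots,6$ bounded by $A\one\{|z|^2\ge t-1\}$. Define
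\[
c_f:=\mathrm{Cov}\big(f(|g|^2),|g|^2\big),\qquad R_f(y):=\sum_j\big\{f(I_j(y))-c_f(I_j(y)-1)\big\}.
\]
By Gaussian integration by parts and rotation invariance, the mean Hessian of $F$ at $g$ is $2c_f$ times the identity. Put $A':=A\sqrt{ne^{-t}}$. Then $c_f\prec Ae^{-t}\le A'n^{-1/2}$.

Let $F_j^{(l)}$ be the $l$-th derivative of $F$ in the direction $\omega^{jk}$, so that
\[
\partial_k^l\sum_jf(I_j)=n^{-l/2}\sum_jF_j^{(l)}(z_j).
\]
We estimate the derivatives of $R_f$ at an admissible $y$.
\begin{itemize}
\item Let $l=1$. We have $\E F_j^{(1)}(g)=0$ and $\E\nabla F_j^{(1)}(g)=2c_f\omega^{jk}$. Fourier inversion gives
\[
2\sum_jz_j(y)\cdot\omega^{jk}=\sqrt n\,y_k-z_0(y)-(-1)^kz_{n/2}(y)=O(\sqrt n\log n),
\]
where the term $z_{n/2}$ is omitted for odd $n$. The same holds for $\mu$. Thus (\ref{sum}) gives $\sum_jF_j^{(1)}(z_j)\prec A'n^{1/10}$. The same identity gives $c_f\partial_k\sum_jI_j\prec A'n^{-1/2}$.
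\item Let $l=2$. We have $\E F_j^{(2)}(g)=2c_f$, and $\E\nabla F_j^{(2)}(g)=0$ because $F$ is even. The main term $2c_fm/n$ from (\ref{sum}) is cancelled by $c_f\partial_k^2\sum_jI_j=2c_fm/n$.
\item Let $l=3$ or $4$. Then $\partial_k^lI_j=0$, and $|\partial_k^lR_f|\le CAn^{-l/2}N(t-1)$.
\end{itemize}
Collecting the cases, we have
\begin{equation}\label{der}
\partial_kR_f\prec\frac{A'}{n^{2/5}},\quad\partial_k^2R_f\prec\frac{A'}{n^{9/10}},\quad\partial_k^3R_f\prec\frac{A'}{n},\quad\partial_k^4R_f\prec\frac{A'}{n^{3/2}} .
\end{equation}

\subsection{Distribution of $H$}

We now show that $H$ can be simulated from the independent variables
\[
J_j:=\big|z_j(s)+\sqrt{1-\kappa}\,g_j\big|^2\qquad(1\le j\le m),
\]
by a rule that does not depend on $s$. We call $J=(J_j)$ the Gaussian model. It is distributed as the power spectrum of $s+\sqrt{1-\kappa}\,\gamma$.

Put $f_b(u):=\PP(\xi\ge b-u/\delta)$. This smooth function is $0$ for $u\le(b-1)\delta$ and $1$ for $u\ge b\delta$. Put
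\[
B:=\Big\lfloor\frac{5\log n}{6\delta}\Big\rfloor,\qquad v_b:=m\int_0^\infty f_b(u)(1-f_b(u))e^{-u}\,du .
\]
For $1\le b\le B$ we have
\begin{equation}\label{vb}
v_b\ge C^{-1}\delta ne^{-b\delta},\qquad ne^{-b\delta}\ge n^{1/6},\qquad B\prec\delta^{-1}.
\end{equation}
The derivatives of order $l$ of $f_b(|z|^2)$ are $O(\delta^{-l}\log^{l/2}n)$. Hence Section 2.3 applies with $t=b\delta$.

Given nonnegative numbers $u_1,\dots,u_m$, define a random integer sequence $\hat H(u)$, using fresh variables $\gamma_b'\sim\mathcal N(0,1)$ and $\xi_j$:
\begin{enumerate}
\item For $b\le B$, let $\hat H_b$ be the integer nearest to
\[
\sum_j\{f_b(u_j)-c_{f_b}(u_j-1)\}+\sqrt{v_b}\,\gamma_b' .
\]
\item For $b>B$, let $\hat H_b:=\#\{j:\lfloor u_j/\delta+\xi_j\rfloor\ge b\}$.
\end{enumerate}
The distribution of $\hat H(u)$ does not depend on the order of the $u_j$.

\medskip\noindent{\bf Step 1: from $H$ to $\hat H(I(X))$.}
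Condition on $X$. The count $H_b$ depends only on those $\xi_j$ with $(b-1)\delta<I_j<b\delta$. These sets of indices are disjoint, so the $H_b$ are conditionally independent. For $b>B$ they have the same distribution as the $\hat H_b$. For $b\le B$, $H_b$ is a sum of independent indicators, with mean and variance
\[
E_b:=\sum_jf_b(I_j),\qquad V_b:=\sum_jf_b(I_j)(1-f_b(I_j)).
\]
The total variation distance between such a sum and a rounded normal variable with the same parameters is at most $C/\sqrt{V_b}$ \cite[Theorem 7.1]{CGS}. Comparing two normal distributions, we see that the conditional distance between $H_b$ and $\hat H_b$ is at most
\[
C\Big(\frac1{\sqrt{v_b}}+\Big|\frac{V_b}{v_b}-1\Big|+\frac{|E_b-R_{f_b}(X)|}{\sqrt{v_b}}\Big).
\]
This bound is trivial if $|V_b/v_b-1|>1/2$.

By (\ref{parseval}), $E_b-R_{f_b}(X)\prec1$. Apply (\ref{sum}) to $V_b$ with $A\prec\delta^{-4}$; the gradient term vanishes by symmetry. With (\ref{vb}), this gives $V_b/v_b-1\prec\delta^{-5}n^{-1/12}$. We sum over $b\le B$ and average over $X$. The distance between $H$ and $\hat H(I(X))$ is
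\[
\prec\delta^{-6}n^{-1/12}\le n^{-1/50}.
\]

\medskip\noindent{\bf Step 2: from $\hat H(I(X))$ to $\hat H(J)$.}
Let $\psi$ be any function of an integer sequence with values in $[0,1]$. For fixed $y$, put $G(y):=\E\psi(\hat H(I(y)))$. Although $\psi$ is arbitrary, we will see that $G$ has small derivatives.

The counts $\hat H_b$ with $b>B$ are determined by the independent variables $w_j:=\max\{\lfloor I_j/\delta+\xi_j\rfloor,B\}$. Let $p(I_j)$ be the probability vector of $w_j$, and let $\Pi(y):=\bigotimes_jp(I_j(y))$. With $W_b:=R_{f_b}/\sqrt{v_b}$, we can write
\[
G(y)=\sum_w\Pi_w(y)\,\Psi_w\big(W_1(y),\dots,W_B(y)\big),
\]
and the sum is locally finite. Each $\Psi_w$ is the convolution of a $[0,1]$-valued function with the standard Gaussian density on $\mathbb{R}^B$. Each of its partial derivatives of order at most $4$ is thus bounded by an absolute constant.

Let $y$ be admissible. By (\ref{der}) with $A\prec\delta^{-6}$ and by (\ref{vb}), the sums $\sum_{b\le B}|\partial_k^lW_b|$ for $l=1,2,3,4$ are $\prec\delta^{-15/2}$ times $n^{-2/5}$, $n^{-9/10}$, $n^{-1}$, $n^{-3/2}$, respectively. Since $\delta^{-15/2}\le n^{0.075}$,
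\begin{equation}\label{bulk}
\sum_{b\le B}|\partial_k^lW_b|\prec n^{-0.305\,l}\qquad(1\le l\le4).
\end{equation}
The vector $p(u)$ is constant for $u\le B\delta$, and its $l$-th derivative has $\ell^1$ norm $O(\delta^{-l})$. Also $|\partial_kI_j|\le2|z_j|/\sqrt n$ and $\partial_k^2I_j=2/n$. By (\ref{tail}), $N(B\delta)\prec n^{1/6}$, and so
\begin{equation}\label{top}
\sum_j\|\partial_k^lp(I_j)\|_{\ell^1}\prec n^{1/6}(\delta\sqrt n)^{-l}\le n^{-0.305\,l}\qquad(1\le l\le4).
\end{equation}
The $\ell^1$ norm is multiplicative for tensor products. By the product and chain rules, $|\partial_k^lG|$ is at most a constant times a sum of finitely many products of the left sides of (\ref{bulk}) and (\ref{top}). In each product the orders add up to $l$. Hence $\partial_k^lG\prec n^{-0.305\,l}$.

Now apply (\ref{swap}) to $X$ and the truncation of $s+\sqrt{1-\kappa}\,\gamma$. Uniformly in $\psi$, the difference of the expectations is
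\[
\prec n^{0.6-0.61}+n^{0.8-0.915}+n^{1-1.22}\le3n^{-1/100}.
\]
The two steps prove the following.

\begin{proposition}\label{hist}
Assume {\rm(A)} and $n^{-1/100}\le\delta\le1$. The total variation distance between $H$ under $\PP_s$ and $\hat H(J)$ is $O(n^{-1/100+\eta})$ for every $\eta>0$.
\end{proposition}

\subsection{Likelihood ratio}

It remains to analyze the unordered list in the Gaussian model. For $s=0$, the $J_j$ are standard exponential variables. Let $\E_0$ denote expectation in this case. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(e^{-u}du)$, and let
\[
L_0=1,\qquad L_1=1-u,\qquad L_2=1-2u+\tfrac12u^2,\qquad\dots
\]
be the Laguerre polynomials, which form an orthonormal basis. By (A) and Parseval's identity,
\begin{equation}\label{kappa}
\kappa=O(n^{-2/5}),\qquad\sum_j\lambda_j=m\kappa+O(1).
\end{equation}

Write the density of $J_j$ as $(1+\varphi_j(u))e^{-u}$. Take the two densities on $\mathbb{C}$ of $\nu+\sqrt{1-\kappa}\,g$ and $\nu'+\sqrt{1-\kappa}\,g$. Their product divided by the density of $g$ has integral
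\[
\frac1{1-\kappa^2}\exp\Big(\frac{2\nu\cdot\nu'-\kappa(|\nu|^2+|\nu'|^2)}{1-\kappa^2}\Big).
\]
Averaging over the arguments of $\nu$ and $\nu'$ gives
\begin{equation}\label{kernel}
\langle1+\varphi_j,1+\varphi_{j'}\rangle=\frac{\Gamma(\lambda_j\lambda_{j'})}{1-\kappa^2}\exp\Big(-\frac{\kappa(\lambda_j+\lambda_{j'})}{1-\kappa^2}\Big),
\end{equation}
where $\Gamma(x):=\sum_{r\ge0}x^r(r!)^{-2}(1-\kappa^2)^{-2r}$. In particular, $\varphi_j\in L^2$.

The generating function $\sum_rL_r(u)w^r=(1-w)^{-1}e^{-uw/(1-w)}$ gives, for small $w$,
\[
\sum_{r\ge0}\langle1+\varphi_j,L_r\rangle w^r=\frac1{1-\kappa w}\exp\Big(-\frac{\lambda_jw}{1-\kappa w}\Big).
\]
The right side is analytic on $|w|\le2$ and equals $e^{-\lambda_jw}+\kappa w+O(\kappa^2+\kappa\lambda_j)$ there. By Cauchy's estimates,
\[
\varphi_j=(\kappa-\lambda_j)L_1+\sum_{r\ge2}\frac{(-\lambda_j)^r}{r!}L_r+O(\kappa^2+\kappa\lambda_j)
\]
in norm. Summing over $j$ and using (A) and (\ref{kappa}), we get $\sum_j\|\varphi_j\|^2=O(\sqrt n)$ and
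\begin{equation}\label{h}
h_n:=\frac1{\sqrt m}\sum_j\varphi_j\ \longrightarrow\ h:=\sum_{r\ge2}(-1)^ra_rL_r\quad\text{in }L^2,\qquad\|h\|=d .
\end{equation}

Let $\pi$ be a uniform permutation of $\{1,\dots,m\}$. We compare the likelihood ratio $\Lambda$ of the shuffled list with the likelihood ratio $\Lambda'$ of an i.i.d.\ list:
\[
\Lambda:=\E_\pi\prod_j\big(1+\varphi_{\pi(j)}(J_j)\big),\qquad\Lambda':=\prod_j\Big(1+\frac{h_n(J_j)}{\sqrt m}\Big).
\]
We have $\E_0\Lambda'^2=(1+\|h_n\|^2/m)^m\to e^{d^2}$. The numbers $\langle\varphi_j,h_n\rangle/\sqrt m$ have sum $\|h_n\|^2$, and the sum of their squares tends to $0$. Hence
\[
\E_0\Lambda\Lambda'=\prod_j\Big(1+\frac{\langle\varphi_j,h_n\rangle}{\sqrt m}\Big)\longrightarrow e^{d^2}.
\]

Finally, $\E_0\Lambda^2=\E_\pi\prod_j\langle1+\varphi_j,1+\varphi_{\pi(j)}\rangle$. By (\ref{kernel}), only the product of the factors $\Gamma$ depends on $\pi$. A randomly permuted list of real numbers is negatively associated \cite{JP}. In particular, for nonnegative increasing functions of its separate coordinates, the expectation of the product is at most the product of the expectations. Therefore
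\[
\E_\pi\prod_j\Gamma(\lambda_j\lambda_{\pi(j)})\le\prod_j\frac1m\sum_{j'}\Gamma(\lambda_j\lambda_{j'})\le\exp\Big(\sum_{r\ge1}\frac{(\sum_j\lambda_j^r)^2}{m(r!)^2(1-\kappa^2)^{2r}}\Big).
\]
The terms with $r\ge2$ add up to $d^2+o(1)$, by dominated convergence. Since $n\kappa^4\to0$, (\ref{kappa}) gives
\[
\log\E_0\Lambda^2\le m\kappa^2-2\kappa\sum_j\lambda_j+\frac1m\Big(\sum_j\lambda_j\Big)^2+d^2+o(1)=d^2+o(1).
\]
The three estimates show that $\E_0(\Lambda-\Lambda')^2\to0$.

Under the null hypothesis, (\ref{h}) implies that $\max_j|h_n(J_j)|/\sqrt m\to0$ and $m^{-1}\sum_jh_n(J_j)^2\to d^2$ in probability. Expanding $\log\Lambda'$ to second order, we obtain the following.

\begin{proposition}\label{lan}
Assume {\rm(A)}. Then $\E_0\Lambda^2$ is bounded, and under the null hypothesis
\[
\log\Lambda=\frac1{\sqrt m}\sum_jh(J_j)-\frac{d^2}2+o_P(1).
\]
\end{proposition}

\section{Best symmetric test}

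\subsection{Upper bound of detection power}

Take a sequence of symmetric tests whose Type 1 errors have upper limit at most $\alpha$. Regard each test as a function of $M$ histograms, and let it accept any input that is not a valid histogram. Apply it to $M$ independent copies of $\hat H(J)$. This gives a test $\psi^*$ in the Gaussian model that ignores the order within each list. By Proposition \ref{hist}, used for $0$ and for $s$, the Type 1 error and the power change by $o(1)$.

Let $\Lambda_M$ be the product of the $M$ copies of $\Lambda$. By symmetry, the power of $\psi^*$ is $\E_0\psi^*\Lambda_M$. For every $c\ge0$,
\[
\E_0\psi^*\Lambda_M\le c\,\E_0\psi^*+\E_0(\Lambda_M-c)_+ .
\]
By Proposition \ref{lan}, $\Lambda_M$ is bounded in $L^2$ and converges in distribution to $\exp(\sqrt M\,d\,\gamma_0-Md^2/2)$. Choose $c=\exp(-\sqrt M\,d\,\Phi^{-1}(\alpha)-Md^2/2)$. Then the last expectation tends to $\beta(d)-c\alpha$. This proves our main bound.

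\begin{theorem}\label{main}
Fix $M$ and $\alpha$. Assume {\rm(A)} and $n^{-1/100}\le\delta\le1$. If a sequence of symmetric tests of precision $\delta$ satisfies $\limsup\PP_0(\text{reject})\le\alpha$, then
\[
\limsup_{n\to\infty}\PP_s(\text{reject})\le\Phi\Bigg(\Big(M\sum_{r\ge2}a_r^2\Big)^{1/2}+\Phi^{-1}(\alpha)\Bigg)=\beta(d).
\]
\end{theorem}

\subsection{Proposed test}

Let $f\ne0$ be a polynomial orthogonal to $L_0$ and $L_1$. Its average over the dither is
\[
f^\delta(u):=\E f(\delta\lfloor u/\delta+\xi\rfloor)=f(0)+\sum_{b\ge1}\{f(b\delta)-f((b-1)\delta)\}f_b(u).
\]
Consider the following symmetric test:
\begin{enumerate}
\item For each of the $M$ sequences, compute $Y_1,\dots,Y_m$.
\item For each sequence, compute
\[
Z_f:=\frac1{\sqrt m}\sum_j\{f(\delta Y_j)-\langle f^\delta,1\rangle\}.
\]
\item Reject if the sum of the $M$ values exceeds $\sqrt M\,\|f\|\,\Phi^{-1}(1-\alpha)$.
\end{enumerate}
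For fixed $f$, this takes $O(n\log n)$ operations per sequence. By the \emph{one-sided variance test} we mean the test that rejects if the sum of the $M$ values of $\tilde V_n$ exceeds $\sqrt M\,\Phi^{-1}(1-\alpha)$.

Let us compute the powers. Suppose that $p_n\to f$ in $L^2$, and that $p_n(|z|^2)$ is smooth with derivatives of orders $0,\dots,6$ bounded by $A\prec\delta^{-6}$. Put
\[
W:=m^{-1/2}\big(R_{p_n}-m\langle p_n,1\rangle\big).
\]
By (\ref{der}) with $t=0$, $\partial_k^lW\prec n^{-0.305\,l}$ for $1\le l\le4$. Apply (\ref{swap}) to $\cos\zeta W$ and $\sin\zeta W$ for fixed real $\zeta$. It follows that $W$ has the same limit distribution under $\PP_s$ as in the Gaussian model.

In the Gaussian model, $W=m^{-1/2}\sum_j\tilde p_n(J_j)$, where $\tilde p_n$ is the part of $p_n$ orthogonal to $L_0$ and $L_1$. We have $\tilde p_n\to f$. By Proposition \ref{lan}, under the null hypothesis $(W,\log\Lambda)$ is asymptotically normal with covariance $\langle f,h\rangle$. Since $W$ is symmetric, Le Cam's third lemma \cite[Example 6.7]{vdV} applies, and under the alternative the limit of $W$ is shifted by this covariance. With (\ref{parseval}), we conclude that under $\PP_s$
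\begin{equation}\label{clt}
\frac1{\sqrt m}\sum_j\{p_n(I_j(X))-\langle p_n,1\rangle\}\ \longrightarrow\ \mathcal N\big(\langle f,h\rangle,\|f\|^2\big).
\end{equation}

Let $\chi$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Multiplying $f$ or $f^\delta$ by $\chi(u/\log^2n)$ gives the required derivative bounds. It changes the mean by $O(n^{-1})$, and with probability tending to $1$ it changes none of the values at $I_1,\dots,I_m$. We use (\ref{clt}) in two ways.
\begin{itemize}
\item Take $p_n$ to be the cut-off $L_2$. Since $u^2-2=2L_2(u)+4(u-1)$, (\ref{tail}) and (\ref{parseval}) give $\tilde V_n=m^{-1/2}\sum_jL_2(I_j)+o_P(1)$. So $\tilde V_n$ converges to $\mathcal N(a_2,1)$.
\item Let $\delta\to0$, and take $p_n$ to be the cut-off $f^\delta$. Rounding changes $f(u)$ by at most $C\delta(1+u)^{\deg f}$, so $p_n\to f$. Given $X$, the variables $f(\delta Y_j)-f^\delta(I_j)$ are independent and centered. By (\ref{expmom}), their sum has second moment $O(m\delta^2)$. So $Z_f$ has the limit in (\ref{clt}).
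\end{itemize}
Thus, for $\delta\to0$, the proposed test has asymptotic level $\alpha$ and power $\beta(\langle f,h\rangle/\|f\|)$. If $d=0$, any $f$ gives $\beta(d)$. If $d>0$, take $f=\sum_{r=2}^R(-1)^ra_rL_r$. The limiting power tends to $\beta(d)$ as $R\to\infty$. Letting $R$ grow sufficiently slowly with $n$, we obtain the following.

\begin{theorem}\label{attain}
Under the assumptions of Theorem \ref{main}, the one-sided variance test has asymptotic level $\alpha$ and power $\beta(a_2)$. If in addition $\delta\to0$, its rounded version $f=L_2$ has the same level and power, and there are symmetric tests of precision $\delta$ with asymptotic level $\alpha$ and power $\beta(d)$.
\end{theorem}

\section{Evaluation of detection power}

We now evaluate the gap between $\beta(a_2)$ and $\beta(d)$. In the first two examples, $\delta\to0$ and $\delta\ge n^{-1/100}$.

The \emph{comb of strength $\theta\in(0,1]$} is the bias with $s_k=-\theta$ for $k\equiv0$ and $s_k=\theta$ for $k\equiv T\pmod{2T}$, and $s_k=0$ elsewhere. The pattern (\ref{comb}) is the case $\theta=1$. If $2T$ divides $n$, summing a geometric series shows that $\lambda_j=\theta^2n/T^2$ at the odd multiples of $n/(2T)$, and $\lambda_j=0$ elsewhere. There are $\lfloor T/2\rfloor$ such lines in $\{1,\dots,m\}$. If moreover $T/\sqrt n\to\tau$ and $\theta^2n/T^2\to\lambda$ with finite limits, then (A) holds and
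\begin{equation}\label{combar}
a_r=\frac{\tau\lambda^r}{\sqrt2\,r!},\qquad d^2=\rho(\lambda)a_2^2 .
\end{equation}
In particular, the upper bound in (\ref{rho}) is sharp.

\subsection{Example 1: overwritten bits}

Suppose that $\ell=o(\sqrt n)$ bits are overwritten, with arbitrary positions and values fixed in advance. Then $\lambda_j\le\ell^2/n$ and $\sum_j\lambda_j\le\ell$, so $\sum_j\lambda_j^2=o(\sqrt n)$. Hence (A) holds with $d=0$. By Theorem \ref{main}, no symmetric test has asymptotic power above its level. This covers the pattern (\ref{comb}) whenever $T/\sqrt n\to\infty$, whether or not $2T$ divides $n$.

Now take the pattern (\ref{comb}) with $2T\mid n$ and $T/\sqrt n\to\tau\in(0,\infty)$. Then $\lambda=\tau^{-2}$, and (\ref{combar}) becomes
\[
a_2^2=\frac1{8\tau^6},\qquad d^2=\frac{\rho(\tau^{-2})}{8\tau^6}.
\]
So the variance test reaches the best possible order $T\asymp\sqrt n$.

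To compare the constants, fix a target power in $(\alpha,1)$. Let $\tau_V$ and $\tau_*$ be the largest values of $\tau$ at which it is reached by the one-sided variance test and by the best symmetric test, respectively. The two formulas give
\[
\tau_*/\tau_V=\rho(\tau_*^{-2})^{1/6}.
\]
Since $\tau_*\ge\tau_V\asymp M^{1/6}$, this ratio is $1+O(M^{-2/3})$. Table \ref{tab} shows its values. The case $M=1000$ is the number of sequences used in \cite{IU}. The table concerns the sum of the $M$ statistics; the second-level test in \cite{IU} combines two-sided p-values instead.

\begin{table}[ht]
\centering
\caption{Largest detectable $T/\sqrt n$ as $n\to\infty$, for $\alpha=0.01$ and power $1/2$. The entries are computed from the formulas above.}\label{tab}
\medskip
\begin{tabular}{rccc}
\hline
$M$&Variance test $\tau_V$&Best test $\tau_*$&$\tau_*/\tau_V$\\
\hline\hline
1&0.534&0.612&1.146\\
10&0.783&0.817&1.043\\
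1000&1.688&1.691&1.002\\
\hline
\end{tabular}
\end{table}

This limit comes from discarding the frequencies. For $2T\mid n$, the sum of $I_j$ over the $T$ lines in $\{0,\dots,n-1\}$ equals
\[
\frac Tn\sum_{k=0}^{T-1}\Big(\sum_{l=0}^{n/T-1}(-1)^lx_{k+lT}\Big)^2 .
\]
Its variance is at most $2T$ under both hypotheses, and the pattern raises its mean by $n/T-1$. A test that knows $T$ and the labelled spectrum therefore succeeds whenever $T=o(n^{2/3})$.

\subsection{Example 2: weak lines and strong lines}

Suppose that (A) holds and $\max_j\lambda_j\to0$. Then (\ref{rho}) gives $d=a_2$. The one-sided variance test attains the bound of Theorem \ref{main} for all these alternatives simultaneously.

This case includes alternatives with $a_2>0$. Take an even divisor $T\asymp n^{2/3}$ of $n$, and put $s_k=\theta\cos(\pi k^2/T)$ with $\theta^2n/T=n^{-1/12}$. At most $T$ of the $\lambda_j$ are nonzero. The evaluation of quadratic Gauss sums gives $\lambda_j\le n^{-1/12}$ and $\sum_ks_k^2\sim\theta^2n/2\asymp n^{7/12}$. By the Cauchy--Schwarz inequality, $\sum_j\lambda_j^2\asymp\sqrt n$. So (A) holds along a subsequence, with $a_2>0$.

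For fewer and stronger lines, the variance test can be far from the bound. Take a comb with $\lambda\ge1$, $\tau=\lambda^{-3}$ and $\theta=\lambda^{-5/2}$. By (\ref{combar}),
\[
a_2=\frac1{2\sqrt2\,\lambda},\qquad d\ge a_4=\frac\lambda{24\sqrt2}.
\]
For a large fixed $\lambda$, the limiting power of the variance test is arbitrarily close to $\alpha$. That of the proposed test with $f=L_4$ is arbitrarily close to $1$.

\subsection{Example 3: high precision}

Finally, we show that the lower bound on $\delta$ cannot be removed. The reason is that the digits of a value can reveal its frequency.

Let $n=4p$ with $p$ an odd prime, $\delta=n^{-3}$ and $M=1$. Fix $\lambda>0$, and take the comb with $T=2$ and $\theta=2\sqrt{\lambda/n}$. Its only line in $\{1,\dots,m\}$ is $\lambda_p=\lambda$, so (A) holds with $d=0$. Consider the symmetric test that rejects if some $Y_j$ is a multiple of $n^2$ and satisfies $\delta Y_j\ge\log(1/\alpha)$.

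Since $\omega^p=\mathrm{i}$, the number $|S_p(X)|^2$ is an integer. Thus $Y_p=n^2|S_p|^2$ almost surely. By the central limit theorem, $\delta Y_p=I_p$ converges in distribution to $|g|^2$ under $\PP_0$ and to $|\sqrt\lambda+g|^2$ under $\PP_s$. It remains to show that under $\PP_0$, with probability tending to $1$, no other $Y_j$ is a multiple of $n^2$. We use finite differences, in the manner of Konyagin and Schlag \cite{KS}.

Let $1\le j\le m$ and $j\ne p$. Then $\omega^j$ has order $P\ge p$. Write $[x]$ for the distance from $x$ to $\mathbb{Z}$. For $\zeta\in\mathbb{C}$, put $R=|\zeta|/\pi$. Since $|\cos\pi x|\le e^{-2[x]^2}$,
\[
|\E e^{\mathrm{i}\zeta\cdot S_j}|\le\exp\Big(-\frac{2n}P\sum_{l=0}^{P-1}[e_l]^2\Big),\qquad e_l:=R\cos\Big(\frac{2\pi l}P-\arg\zeta\Big).
\]
For $R\le1/2$, the right side is $e^{-nR^2}$.

Let $1/2\le R\le n^3$. The fourth difference of $(e_l)$ with step $q$ is a sinusoid of the same frequency, with amplitude $R_q=R(2\sin(\pi q/P))^4$. We have $R_1=O(1/n)$, $R_{\lfloor P/2\rfloor}>1/2$, and $R_{q+1}\le16R_q$ for $1\le q<\lfloor P/2\rfloor$. So $1/32\le R_q\le1/2$ for some $q$. For this $q$, the squared distances of the fourth differences to $\mathbb{Z}$ add up to $PR_q^2/2$. By the triangle inequality, this sum is at most $16^2\sum_l[e_l]^2$. Hence the characteristic function is at most $e^{-cn}$, with an absolute $c>0$.

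Esseen's inequality \cite{Esseen} states that, for a random vector $S$ in the plane and $r>0$,
\[
\sup_w\PP(|S-w|\le r)\le Cr^2\int_{|\zeta|\le1/r}|\E e^{\mathrm{i}\zeta\cdot S}|\,d\zeta .
\]
With $r=n^{-3}$, it shows that $S_j$ lies in any given disc of radius $r$ with probability $O(r^2/n)$.

If $Y_j$ is a multiple of $n^2$ and $I_j\le\log^2n$, then $S_j$ belongs to
\[
\Omega:=\big\{w:\ |w|^2\le n\log^2n,\ \ [|w|^2]\le n^{-2}\big\}.
\]
The $r$-neighborhood of $\Omega$ is contained in $O(n\log^2n)$ annuli, each of area $O(n^{-2})$. Thus $O(r^{-2}n^{-1}\log^2n)$ discs of radius $r$ cover $\Omega$, and $\PP_0(S_j\in\Omega)=O(n^{-2}\log^2n)$. The sum over $j\ne p$ tends to $0$. So does the probability that some $I_j$ exceeds $\log^2n$. This proves the following.

\begin{theorem}\label{counter}
Let $n=4p$ with $p$ prime, $\delta=n^{-3}$ and $M=1$. For any $\alpha,\eta\in(0,1)$, there is a bias satisfying {\rm(A)} with $d=0$, and a sequence of symmetric tests of precision $\delta$, such that $\PP_0(\text{reject})\to\alpha$ and $\liminf\PP_s(\text{reject})\ge1-\eta$.
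\end{theorem}

\section{Conclusion}

We derived the best asymptotic power of tests based on the dithered histogram of the power spectrum, for independent biased bits satisfying (A) and steps $\delta\to0$ with $\delta\ge n^{-1/100}$. The answer is a Laguerre series, and the statistic of Iwasaki and Umeno captures its first term. Used one-sidedly, that statistic is optimal for uniformly weak lines and close to optimal for their own pattern when the period divides $n$. It can be far from optimal for fewer and stronger lines.

Two problems remain. We did not optimize the exponents, and we do not know where between $n^{-1/100}$ and $n^{-3}$ the bound ceases to hold. Our proof also needs the dither, so it does not cover deterministic rounding, such as the sharp threshold of DFTT itself.

\end{document}
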